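\documentclass[letterpaper,10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\X}{\mathcal X}
\newcommand{\Rad}{\widehat{\mathcal R}}
\newcommand{\hP}{\widehat P}
\newcommand{\er}{\mathrm{er}}
\newcommand{\1}{\mathbf 1}
\newcommand{\fms}{f_S^{\mathrm{MS}}}

\title{\bf Multiscale Structural Risk Minimization\\ for Learning Nonlinear Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

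\begin{document}
\maketitle

\begin{abstract}
Structural Risk Minimization (SRM) learns a dynamical system by picking the one class of a hierarchy that best balances approximation and estimation errors. We show that a hierarchy can deliver polynomially more than this balance. Our multiscale SRM scheme selects a separate class for each size of prediction error, so that simple classes rule out large errors and rich classes resolve small ones. Its guarantee contains the SRM guarantee of Stamouli, Chatzipantazis and Pappas, up to the numerical constant in the confidence term, and does not depend on the number of classes. If classes of pseudo-dimension $d$ approximate the dynamics to accuracy $d^{-\alpha}$, with $0<\alpha<1$, then the risk from $N$ trajectories is $O(N^{-\alpha})$. Classical SRM gives $N^{-\alpha/(2\alpha+1)}$, and fast-rate penalties give $N^{-\alpha/(\alpha+1)}$. We prove a matching minimax lower bound for every sequence of approximation errors. The first stage of the scheme controls the entire distribution of the prediction error, with no assumption on the loss or on the size of the states. We also give explicit schemes for Reproducing Kernel Hilbert Spaces and Neural Networks.
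\end{abstract}

\section{Introduction}

Learning a nonlinear system from observed trajectories begins with the choice of a model class. A small class is easy to fit but may describe the system poorly, while a large class may need more trajectories than are available. Structural Risk Minimization (SRM) leaves this choice to the data, by minimizing a penalized training error over a hierarchy of classes. Stamouli, Chatzipantazis and Pappas \cite{SCP} developed SRM for deterministic dynamics with a random initial state. They bound its risk by the smallest sum, over the hierarchy, of an approximation error and a Rademacher penalty, plus a term that grows with the number of classes.

In statistical learning, guarantees of this type have been sharpened by making the penalty smaller. Localized penalties \cite{LW,Kol,AB} can reduce the cost of a class of dimension $d$ from $\sqrt{d/N}$ to about $d/N$, and smooth losses allow similar gains \cite{SST}. For noiseless regression in a known class, the authors in \cite{ACSZ} obtain the risk $\gamma+d(\gamma)/N$, where $d(\gamma)$ is a dimension of the class at the chosen scale $\gamma$. In system identification, the works \cite{ZT,TFS} obtain gains from long trajectories within a fixed class. The model selection bounds among these results are all evaluated at one best class.

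Closer to our approach is the study of the probability that the error exceeds a threshold $\gamma$. For a scalar class that contains the target, the authors in \cite{HLZ} show that the median of three interpolators makes this probability $O(d(\gamma)/N)$ in expectation, with $d(\gamma)$ the graph dimension at scale $\gamma$. They also note that such bounds can be integrated over $\gamma$. Algorithmic chaining \cite{GG} likewise combines many resolutions of a known class. In model selection, however, no class need contain the dynamics, and we do not know which class is accurate at which scale.

In this paper, we carry out model selection at all scales at once. A class of dimension $d$ may fail on a fraction $d/N$ of the states. A single-class bound charges these failures at the size of the state space. We charge them only at the accuracy of the simpler classes, which fail less often. Our contributions are as follows:
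\begin{enumerate}[label=\roman*)]
\item We construct one predictor whose probability of exceeding any error threshold is, up to constants, that of the best penalized model \emph{for that threshold} (Theorem~\ref{th:tail}). The states may be unbounded, and no moments are required.
\item We prove a multiscale SRM guarantee under the assumptions of \cite{SCP} (Theorem~\ref{th:main}). One special case is the guarantee of \cite{SCP} without its dependence on the number of classes. Another improves the exponent of the learning rate (Corollary~\ref{cor:rate}).
\item We give explicit complexity bounds and rates for Reproducing Kernel Hilbert Spaces (RKHSs) and Neural Network (NN) classes.
\item We show that the new rate is minimax optimal for every sequence of approximation errors. We also exhibit a system on which SRM has risk $\Omega(N^{-1/3})$, an oracle choosing among empirical risk minimizers has risk $\Omega(N^{-1/2})$, and our scheme has risk $O(N^{-1}\log N)$.
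\end{enumerate}
We borrow three ideas. Our analysis of medians adapts the overlap-moment argument of Rawal and Zhivotovskiy \cite{RZ}, which builds on \cite{AHLZ}, from consistent classifiers to misspecified Rademacher classes and trajectory data. We merge scales by intersecting confidence sets, as in Lepski's method \cite{Lep,GN}. Grouping nested classes by their complexity is a standard device; see, e.g., \cite{ABD}. The proofs are given in Appendix~B.

\section{Single-Scale SRM for Nonlinear Dynamics}\label{sec:old}

We first recall the setting and the main result of \cite{SCP}. An unknown map $f_*:\R^n\to\R^n$ generates states
\[
x_{t+1}=f_*(x_t),\qquad t=0,\dots,T-1,
\]
from an initial state with unknown distribution $\D$. The dataset $S$ consists of $N$ independent trajectories, and $S_t$ denotes their $N$ states at time $t$.

We call $z=(x,y)=(x_t,x_{t+1})$ a \emph{transition}. Let $P$ be the law of the transition of a fresh trajectory at a uniformly random time, and write $Pg=\int g\,dP$. The error and the risk of a predictor $f$ are
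\[
e_f(z)=\|f(x)-y\|,\qquad \er_\D[f]=P\,\ell(f(x)-y),
\]
where $\|\cdot\|$ is the Euclidean norm. The training error $\widehat\er_S[f]$ is the average loss over all transitions in $S$. As in \cite{SCP}, we take the measurability of suprema and selections for granted.

\begin{assumption}\label{as:loss}
The loss $\ell:\R^n\to\R_+$ is locally Lipschitz and vanishes at $0$.
\end{assumption}
\begin{assumption}\label{as:B}
All states have norm at most $B$, for a known $B>0$.
\end{assumption}

Let $L$ be the Lipschitz constant of $\ell$ on the ball of radius $2B$, and let $\bar f$ be $f$ followed by projection onto the ball of radius $B$. Given classes $\F_1\subset\F_2\subset\cdots$ of maps from $\R^n$ to $\R^n$, set
\begin{equation}\label{eq:rk}
r_k(S)=\frac{2\sqrt2L}{T}\sum_{t=0}^{T-1}\sum_{j=1}^n\Rad_{S_t}\big(\{\bar f_j:f\in\F_k\}\big),
\end{equation}
where $\Rad$ is the empirical Rademacher complexity (see Appendix~A).

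\begin{theorem}[Single-Scale SRM, {\cite[Theorem 2]{SCP}}]\label{th:old}
Let Assumptions~\ref{as:loss} and~\ref{as:B} hold, and let $f_S^{\rm SRM}$ minimize $\widehat\er_S[\bar f]+r_k(S)$ over $k\le K$ and $f\in\F_k$. With probability at least $1-\delta$,
\begin{equation}\label{eq:old}
\er_\D[\bar f_S^{\rm SRM}]\le\min_{k\le K,\,f\in\F_k}\big(\er_\D[\bar f]+2r_k(S)\big)+12LB\sqrt{\frac{\log(2(K+1)/\delta)}{2N}}.
\end{equation}
\end{theorem}

Suppose that a class of dimension $d$ approximates $f_*$ to accuracy $d^{-\alpha}$. Then \eqref{eq:old} balances $d^{-\alpha}$ against $\sqrt{d/N}$ and yields $N^{-\alpha/(2\alpha+1)}$. Even the penalty $d/N$ would yield only $N^{-\alpha/(\alpha+1)}$.

\section{Multiscale SRM for Nonlinear Dynamics}

In Subsection~\ref{sec:problem}, we define a benchmark that may use a different class at each error scale. In Subsection~\ref{sec:method}, we present a scheme that attains it. From now on the hierarchy may be finite or infinite, $N\ge24$, $\delta\in(0,1)$, and $\lambda=\log(e/\delta)$. The letters $C,c$ denote positive numerical constants that may change between occurrences.

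\subsection{Multiscale SRM Problem}\label{sec:problem}

Let $\X\subseteq\R^n$ be a known set containing the states, possibly $\R^n$ itself. For a scale $\gamma>0$, define
\[
\phi_\gamma(s)=\min\{1,(s/\gamma-1)_+\},\qquad \G_{k,\gamma}=\{\phi_\gamma\circ e_f:f\in\F_k\},
\]
so that $\1\{s>2\gamma\}\le\phi_\gamma(s)\le\1\{s>\gamma\}$. Our scheme takes as input \emph{complexity bounds} $\rho_k(\gamma)$ that are nonincreasing in $\gamma$ and satisfy
\begin{equation}\label{eq:rho}
\Rad_Z(\G_{k,\gamma})\le\rho_k(\gamma)\qquad\text{for all }Z\in(\X\times\X)^N.
\end{equation}
Such bounds exist for every hierarchy. Two general choices are given below, and one may take their minimum.

\begin{proposition}\label{pr:rho}
One may take
\[
\rho_k(\gamma)=\frac{\sqrt2}{\gamma}\sup_{X\in\X^N}\sum_{j=1}^n\Rad_X\big(\{f_j:f\in\F_k\}\big).
\]
If each component class of $\F_k$ has pseudo-dimension at most $d_k$, one may also take $\rho_k(\gamma)^2=Cn^2d_k/N$.
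\end{proposition}

For clipped classes, the first choice is the worst-case value of the penalty \eqref{eq:rk} divided by $2L\gamma$. Our benchmark is the \emph{error envelope} of the hierarchy:
\begin{equation}\label{eq:U}
U(\gamma)=\min\Big\{1,\ \inf_{k,\,f\in\F_k}\big(P(e_f>\gamma)+\rho_k(\gamma)^2\big)+\frac\lambda N\Big\}.
\end{equation}
The complexity enters \eqref{eq:U} squared, and both the class and the model may change with $\gamma$. The envelope depends on $f_*$ and $\D$, so it is unknown to the learner.

\begin{problem}
Design a single predictor whose error distribution is controlled by $U(\cdot)$ at all scales. Use it to obtain a risk bound that retains the factor $1$ on the approximation error in \eqref{eq:old}.
\end{problem}

\subsection{Multiscale SRM Method}\label{sec:method}

The first stage builds a \emph{pilot} predictor $p$. Set aside six disjoint blocks of $m=\lfloor N/24\rfloor$ trajectories, and let $\hP_1,\dots,\hP_6$ be the empirical laws of their transitions. Fix any resolution $\gamma_{\min}>0$ and the grid $\Gamma=\{(5/4)^j\gamma_{\min}:j=0,1,\dots\}$. The \emph{levels} are the indices $i\ge0$ for which $u_i:=2^i\cdot720\lambda/N$ is at most $1$. For a function $M\ge0$ of a transition and $v>0$, put
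\[
\tau(M,v)=\min\{\tau\ge0:\hP_6(M>\tau)\le2v\}.
\]
With $c_1$ the numerical constant of Lemma~\ref{lem:overlap}, we proceed as follows:
\begin{enumerate}[label=\roman*)]
\item \emph{Fit.} For each level $i$ and each block $a\le5$, find the smallest $\gamma\in\Gamma$ for which there are $k$ and $f\in\F_k$ with
\begin{equation}\label{eq:fit}
\rho_k(\gamma)^2\le u_i,\qquad \hP_a(e_f>\gamma)\le2u_i.
\end{equation}
Let $f_{i,a}$ be such a model, chosen by the same rule in each block. If \eqref{eq:fit} is infeasible, use any fixed model.
\item \emph{Calibrate.} Let $M_i(x,y)$ be the median of the five distances $\|f_{i,a}(x)-y\|$. Set $\tau_i=\tau(M_i,c_1u_i)$ and $V_i(x)=\{y:M_i(x,y)\le\tau_i\}$. Let $V_{-1}$ be the closed ball of radius $\tau(\|y\|,u_0)$ about the origin.
\item \emph{Intersect.} Let $p(x)$ be any point of the last nonempty set in the sequence
\[
V_{-1},\quad V_{-1}\cap V_0(x),\quad V_{-1}\cap V_0(x)\cap V_1(x),\quad\dots
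\]
\end{enumerate}
Low levels use simple classes and give wide but reliable sets. Higher levels can move the prediction only within those sets.

\begin{theorem}[SRM at Every Error Scale]\label{th:tail}
Let $B_\delta=\min\{\tau\ge0:P(\|y\|>\tau)\le720\lambda/N\}$. Without Assumptions~\ref{as:loss} and~\ref{as:B}, with probability at least $1-\delta/2$ the pilot satisfies $\sup_x\|p(x)\|\le B_\delta$ and
\begin{equation}\label{eq:tail}
P(e_p>5\gamma)\le C\,U(\gamma)\qquad\text{for all }\gamma\ge\gamma_{\min}.
\end{equation}
On the same event, for every continuous nondecreasing $\omega:\R_+\to\R_+$ with $\omega(0)=0$,
\begin{equation}\label{eq:omega}
P\,\omega(e_p)\le\omega(5\gamma_{\min})+C\int_0^{2B_\delta}U(s/5)\,d\omega(s)+P\big[\omega(2\|y\|)\1\{\|y\|>B_\delta\}\big].
\end{equation}
\end{theorem}

There is no statistical cost in taking $\gamma_{\min}$ small. The bound \eqref{eq:omega} applies to any loss with $\ell(v)\le\omega(\|v\|)$, although the pilot does not depend on the loss.

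Theorem~\ref{th:tail} multiplies the approximation error by a constant. To recover the factor $1$, the second stage runs SRM around the pilot. Let Assumptions~\ref{as:loss} and~\ref{as:B} hold, take $\gamma_{\min}=B/N$, and let $S'$ consist of the unused trajectories, of which there are at least $3N/4$. For each \emph{radius} $b\in\{2B,B,B/2,\dots\}\cup\{0\}$, define
\[
\Lambda_b(v)=\min\{\|v\|,(4b-\|v\|)_+\}\frac{v}{\|v\|},\qquad f^b=p+\Lambda_b(\bar f-p),
\]
with $\Lambda_b(0)=0$. Thus $f^b$ follows $\bar f$ where it is within $2b$ of the pilot, and reverts to the pilot where the two are far apart. In particular, $f^{2B}=\bar f$ and $f^0=p$.

Let $\widehat R_{k,b}$ be the empirical Rademacher complexity, on the trajectories in $S'$, of the time-averaged losses of $\{f^b:f\in\F_k\}$. For a large enough numerical constant $c_2$, set
\[
\epsilon_b=c_2Lb\sqrt{\frac{\lambda+\log\log_2(4B/b)}{N}},\qquad\epsilon_0=0.
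\]
The \emph{multiscale SRM predictor} $\fms$ is any $f^b$ that minimizes
\begin{equation}\label{eq:obj}
\widehat\er_{S'}[f^b]+\tfrac52\widehat R_{k,b}+\epsilon_b
\end{equation}
over $b$, $k$ and $f\in\F_k$, to within $LB/N$.

Its guarantee involves truncated versions of the risk and of the penalty. Let $\er^b_\D[f]$ be the risk of $f$ when each error of norm larger than $b$ is charged $3Lb$ in place of its loss. Let $[\cdot]_r$ denote truncation to $[-r,r]$, applied coordinatewise to vectors. Define $r_{k,b}(S)$ by \eqref{eq:rk} with $\bar f_j$ replaced by $[\bar f_j-p_j]_{4b}$. By contraction, $r_{k,b}(S)\le r_k(S)$.

\begin{theorem}[Multiscale SRM for Nonlinear Dynamics]\label{th:main}
Let Assumptions~\ref{as:loss} and~\ref{as:B} hold. With probability at least $1-\delta$, simultaneously for all radii $b$, all $k$ and all $f\in\F_k$,
\begin{equation}\label{eq:main}
\er_\D[\fms]\le\er^b_\D[\bar f]+2r_{k,b}(S)+C\epsilon_b+CL\int_{b/5}^{2B/5}U(\gamma)\,d\gamma.
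\end{equation}
In particular, the radii $b=2B$ and $b=0$ give
\begin{align}
\er_\D[\fms]&\le\inf_{k,\,f\in\F_k}\big(\er_\D[\bar f]+2r_k(S)\big)+CLB\sqrt{\lambda/N},\label{eq:end1}\\
\er_\D[\fms]&\le CL\int_0^{B}U(\gamma)\,d\gamma.\label{eq:end2}
\end{align}
\end{theorem}

The bound \eqref{eq:end1} has the same approximation term and the same empirical penalty as \eqref{eq:old}. Its confidence term has a larger numerical constant but does not involve $K$. In \eqref{eq:end2}, the minimization over the hierarchy takes place \emph{inside} the integral.

To see the effect of this exchange, let $a(d)$ be the accuracy available at complexity $d$:
\[
a(d)=\min\Big\{B,\ \inf\big\{\gamma>0:\ P(e_f>\gamma)=0\text{ and }N\rho_k(\gamma)^2\le d\text{ for some }k,\ f\in\F_k\big\}\Big\}.
\]

\begin{corollary}[Learning Rate]\label{cor:rate}
Let Assumptions~\ref{as:loss} and~\ref{as:B} hold. With probability at least $1-\delta$,
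\begin{equation}\label{eq:rate}
\er_\D[\fms]\le\frac{CL}{N}\Big(\sum_{d=0}^{N-1}a(d)+B\lambda\Big),
\qquad
Pe_p^\beta\le\frac{C\,5^\beta}{N}\Big(\sum_{d=0}^{N-1}a(d)^\beta+B^\beta\lambda\Big)\quad\text{for all }\beta\ge1.
\end{equation}
\end{corollary}

\begin{remark}[Comparison of Rates]
Apart from the confidence term, the risk is bounded by a constant times the \emph{average of the first $N$ approximation errors}. No separate estimation error is added. Suppose that classes of pseudo-dimension $d$ have uniform approximation error $O(d^{-\alpha})$. For fixed $n$ and $\delta$, the resulting rates are:
\[
\begin{array}{l|ccc}
&0<\alpha<1&\alpha=1&\alpha>1\\\hline
\text{Theorem~\ref{th:old}}&N^{-\alpha/(2\alpha+1)}&N^{-1/3}&N^{-\alpha/(2\alpha+1)}\\
\text{best class with penalty }d/N&N^{-\alpha/(\alpha+1)}&N^{-1/2}&N^{-\alpha/(\alpha+1)}\\
\text{Theorem~\ref{th:main}}&N^{-\alpha}&N^{-1}\log N&N^{-1}
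\end{array}
\]
The scheme does not need to know $\alpha$. Uniform approximation is also not essential. If the errors are $O(d^{-\alpha})$ only in $L_\beta(P)$, Markov's inequality gives $U(\gamma)=O\big((N^\alpha\gamma)^{-\beta/(1+\alpha\beta)}+1/N\big)$. Then \eqref{eq:end2} still yields $N^{-\alpha}$ whenever $\alpha<1-1/\beta$.
\end{remark}

\begin{remark}
Unlike the predictor of Theorem~\ref{th:old}, ours depends on $\delta$ and need not belong to the hierarchy. The proofs of Theorems~\ref{th:tail} and~\ref{th:main} use only that the trajectories are i.i.d., so both hold for noisy dynamics as well. Determinism is what allows $U(\gamma)$ to be small at fine scales.
\end{remark}

\section{Explicit Multiscale SRM for RKHS and NN Classes}

We now specify the bounds $\rho_k(\gamma)$ for the two families of models studied in \cite{SCP}. In this section Assumptions~\ref{as:loss} and~\ref{as:B} hold, and $\X$ is the ball of radius $B$.

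\subsection{RKHS-based Multiscale SRM}

Let $\F_k$ consist of the maps whose components have norm at most $\mathcal B_k$ in the RKHS $\mathbb H_k$ of a kernel $\kappa_k$, with parameters such that the classes are nested. Define
\[
\Delta_k(d)=\inf_{\mathbb V}\ \sup_{x\in\X}\ \mathrm{dist}_{\mathbb H_k}\big(\kappa_k(x,\cdot),\mathbb V\big),
\]
where $\mathbb V$ ranges over subspaces of $\mathbb H_k$ of dimension at most $d$.

\begin{theorem}[RKHS-based Multiscale SRM]\label{th:rkhs}
Theorems~\ref{th:tail} and~\ref{th:main} hold with
\[
\rho_k(\gamma)^2=\frac{Cn^2}{N}\inf_{d\ge0}\,(d+1)\Big(1+\frac{\mathcal B_k\Delta_k(d)}{\gamma}\Big)^2.
\]
Suppose that $f_*\in\F_k$ for an unknown $k$, and that $\kappa_k(x,x')=e^{-\theta\|x-x'\|^2}$. Then, with probability at least $1-\delta$, we have $\er_\D[\fms]\le CL(A+B\lambda)/N$, where $A$ depends only on $n$, $\theta$, $\mathcal B_k$ and $B$.
\end{theorem}

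In the same situation, the RKHS guarantee of \cite{SCP} is of order $N^{-1/2}$.

\subsection{NN-based Multiscale SRM}

Let the nested classes $\F_k$ consist of ReLU networks of depth $D_k$ with $W_k\ge2$ parameters, with or without norm constraints.

\begin{theorem}[NN-based Multiscale SRM]\label{th:nn}
Theorems~\ref{th:tail} and~\ref{th:main} hold with $\rho_k(\gamma)^2=Cn^2D_kW_k\log(W_k)/N$. Suppose that $D_k$ and $W_{k+1}/W_k$ are bounded, that $W_k\to\infty$, and that $\F_k$ approximates $f_*$ on $\X$ with uniform error $O(W_k^{-\alpha})$ for some $0<\alpha<1$. Then, with probability at least $1-\delta$,
\[
\er_\D[\fms]=O\big((\log N/N)^\alpha+\lambda/N\big).
\]
\end{theorem}

With the same bound on the pseudo-dimension, Theorem~\ref{th:old} gives $(\log N/N)^{\alpha/(2\alpha+1)}$.

\section{Optimality and Separation}

We examine the guarantee on two families of systems. The first shows that no method can improve \eqref{eq:rate} in general. The second shows that the gain over single-scale SRM occurs in the actual risks, as well as in their upper bounds.

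\subsection{Period-Two Systems}

\begin{theorem}[Minimax Lower Bound]\label{th:lower}
Fix $T\ge1$, $\beta\ge1$ and any numbers $B/2\ge a_0\ge\dots\ge a_{N-1}\ge a_N=0$. There are a hierarchy $\F_0\subset\dots\subset\F_N$ on $\R^2$, an initial distribution, and a family of systems satisfying Assumption~\ref{as:B} such that:
\begin{enumerate}[label=\roman*)]
\item The component classes of $\F_d$ have pseudo-dimension at most $d$, and each system is within uniform distance $a_d$ of $\F_d$.
\item For every learner there is a system in the family on which, with probability at least $1/16$, its output $\widehat f$ satisfies
\[
Pe_{\widehat f}^\beta\ge\frac1{32N}\sum_{d=0}^{N-1}a_d^\beta.
\]
\end{enumerate}
\end{theorem}

By Proposition~\ref{pr:rho}, this hierarchy has $a(Cd)\le a_d$ for an integer constant $C$. Hence \eqref{eq:rate} matches the lower bound for every sequence $(a_d)$, up to constants and the confidence term.

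\subsection{A Scalar System}

Let $f_*(x)=x$, $\ell=|\cdot|$ and $B=L=1$, with $T$ arbitrary. For $1\le k\le K$, where $K\ge\log_2N$, let $\F_k$ consist of the $[0,1]$-valued functions that are constant on the dyadic subintervals of $[0,1)$ of length $2^{-k}$ and vanish elsewhere. Let $N$ be a power of $4$. The distribution $\D$ gives mass $1/N$ to each of the $\sqrt N/2$ multiples of $N^{-1/2}$ in $[1/2,1)$, and spreads the remaining mass uniformly on $[0,1/2)$.

\begin{proposition}\label{pr:sep}
With probability at least $1-\delta$, we have $\er_\D[\fms]\le C(\log N+\lambda)/N$. In contrast, with probability tending to $1$ as $N\to\infty$:
\begin{enumerate}[label=\roman*)]
\item The predictor of Theorem~\ref{th:old} has risk at least $cN^{-1/3}$.
\item For every $k$, each empirical risk minimizer in $\F_k$ that vanishes on the intervals containing no data has risk at least $cN^{-1/2}$.
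\end{enumerate}
\end{proposition}

Part ii) applies to every rule that selects one of these minimizers. No choice of class penalties, however well localized, can therefore guarantee our rate for penalized empirical risk minimization.

\section{Future Work}

Several questions remain. Our results are statistical: the fitting problem \eqref{eq:fit} is nonconvex, and the numerical constants are large, so a practical version of the pilot is still needed. The envelope \eqref{eq:U} uses worst-case complexities, and we do not know whether empirical ones suffice. Theorem~\ref{th:lower} also shows that long trajectories need not help, which leaves open how the multiscale guarantee improves for mixing systems.

\section*{Appendix}

\subsection*{A. Rademacher Complexity and Concentration}

For a class $\G$ of real functions and a sample $Z=(z_1,\dots,z_M)$, we write
\[
\Rad_Z(\G)=\frac1M\,\E\sup_{g\in\G}\sum_{i=1}^M\sigma_ig(z_i),
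\]
where the $\sigma_i$ are independent uniform signs. The quantity $M\Rad_Z(\G)$ does not decrease when points are added, and it is subadditive under concatenation of samples. We use the following standard facts.

\begin{enumerate}[label=(F\arabic*)]
\item \emph{Contraction} \cite{LT,Mau}. If $\psi_1,\dots,\psi_M$ are $L$-Lipschitz on subsets of $\R^n$, then, for any set of tuples $(v_1,\dots,v_M)$ in their domains,
\[
\E\sup_v\sum_i\sigma_i\psi_i(v_i)\le\sqrt2L\sum_{j=1}^n\E\sup_v\sum_i\sigma_iv_{ij}.
\]
For $n=1$ the factor $\sqrt2$ can be dropped.
\item \emph{Dudley's integral with Haussler's bound} \cite{Hau,BLM}. A class with values in $[-r,r]$ and pseudo-dimension at most $d$ has $\Rad_Z\le Cr\sqrt{d/M}$.
\item \emph{Chernoff bounds} \cite{BLM}. Consider an average of $M$ i.i.d.\ variables in $[0,1]$. If its mean is at most $v$, it exceeds $2v$ with probability at most $e^{-Mv/3}$. If its mean is at least $4v$, it is at most $2v$ with probability at most $e^{-Mv/2}$.
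\item \emph{Symmetrization and bounded differences} \cite{BLM}. For an i.i.d.\ sample, let $\Phi=\sup_{g\in\G}(\E g-\frac1M\sum_ig(z_i))$. Then $\E\Phi\le2\,\E\Rad_Z(\G)$. Suppose $\G$ takes values in $[-r,r]$. Then each of $\Phi$, $\Rad_Z(\G)$ and the average of a fixed $g$ deviates from its mean in a given direction by more than $r\sqrt{2s/M}$ with probability at most $e^{-s}$.
\item \emph{Bousquet's inequality} \cite{Bou}. If the functions take values in $[0,1]$ and have variance at most $\varsigma^2$, then $\Phi\le2\E\Phi+\varsigma\sqrt{2s/M}+4s/(3M)$ with probability at least $1-e^{-s}$.
\end{enumerate}
We apply (F3)--(F5) to time averages along trajectories, which are i.i.d. Note that $N/48\le m\le N$.

\subsection*{B. Proofs}

\subsubsection*{1) Proof of Proposition~\ref{pr:rho}}
The map $v\mapsto\phi_\gamma(\|v-y\|)$ is $(1/\gamma)$-Lipschitz, so (F1) gives the first claim. Moreover, $\phi_\gamma(\|v\|)=\phi_\gamma(\|[v]_{2\gamma}\|)$, since both sides equal $1$ when a coordinate is truncated. Hence (F1) also gives
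\begin{equation}\label{eq:trunc}
\Rad_Z(\G_{k,\gamma})\le\frac{\sqrt2}\gamma\sum_{j=1}^n\Rad_Z\big(\{(x,y)\mapsto[f_j(x)-y_j]_{2\gamma}:f\in\F_k\}\big).
\end{equation}
Subtracting a fixed function and truncating do not increase the pseudo-dimension. The second claim now follows from (F2).\qed

\subsubsection*{2) Proof of Theorem~\ref{th:tail}}
We need three lemmas.

\begin{lemma}\label{lem:weight}
Let $\G$ be a class of $[0,1]$-valued functions with $\Rad_Z(\G)\le\rho$ for all samples $Z$ of size $N$. For any $m\le N$ points $z_i$ and weights $w_i\ge0$,
\[
\E\sup_{g\in\G}\sum_{i=1}^m\sigma_iw_ig(z_i)\le2\sqrt2\,\rho\Big(N\sum_{i=1}^mw_i^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
By homogeneity, assume $\sum_iw_i^2=N$. Let $\eta_i$ be independent sums of $\lceil w_i^2\rceil$ uniform signs. Khintchine's inequality gives $w_i\le\sqrt2\,\E|\eta_i|$, and $\eta_i$ has the law of $\sigma_i|\eta_i|$. By scalar contraction and Jensen's inequality, the left side is at most $\sqrt2\,\E\sup_g\sum_i\eta_ig(z_i)$. This expectation is an unnormalized Rademacher average on $\sum_i\lceil w_i^2\rceil\le2N$ points, so it is at most $2N\rho$.
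\end{proof}

The next lemma shows that three independent fits rarely fail at the same transition. Its second step follows the moment method of \cite{RZ}.

\begin{lemma}\label{lem:overlap}
There is a numerical constant $c_1\ge1$ with the following property. Let $u\ge1/N$, and let $\G$ satisfy the hypothesis of Lemma~\ref{lem:weight} with $\rho=\sqrt u$. Let $A$ be a set of transitions determined by a block of $m$ trajectories with empirical law $\hP$. Suppose that, whenever $A\ne\emptyset$, some $g\in\G$ satisfies $\1_A\le g$ and $\hP g\le2u$. Then three independent copies of $A$ satisfy
\[
\Pr\big(P(A_1\cap A_2\cap A_3)>c_1u/10\big)\le e^{-Nu}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: conditional inclusion probabilities.} Let $W$ be an event concerning the block, with $\Pr(W)\ge e^{-s}$. Define the deterministic function $w(z)=\Pr(z\in A\mid W)$, and write $\|w\|_P^2=Pw^2$. We claim that
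\begin{equation}\label{eq:w}
\|w\|_P^2\le C_0(u+s/N)
\end{equation}
for a numerical constant $C_0\ge1$.

Let $\Phi=\sup_{g\in\G}(P-\hP)(wg)$, and let $z_{it}$ be the transition of trajectory $i$ at time $t$. We symmetrize over trajectories, move the time average outside the supremum, and apply Lemma~\ref{lem:weight} at each time. With Jensen's inequality, this gives
\[
\E\Phi\le\frac{4\sqrt{2uN}}{mT}\sum_{t=0}^{T-1}\E\Big(\sum_{i=1}^mw(z_{it})^2\Big)^{1/2}\le4\sqrt{2uN/m}\,\|w\|_P\le C\sqrt u\,\|w\|_P.
\]
The time average of $wg$ lies in $[0,1]$ and has variance at most $\|w\|_P^2$. By (F5), for all $s'\ge0$,
\[
\Pr\big(\Phi>\Psi(s')\big)\le e^{-s'},\qquad\Psi(s'):=C\big(\|w\|_P\sqrt{u+s'/N}+s'/N\big).
\]
Thus $\Pr(\Phi>\Psi(s+s')\mid W)\le e^{-s'}$. Since $\Psi$ is nonnegative, increasing and concave, it follows that $\E[\Phi_+\mid W]\le\Psi(s+1)$.

If $A\ne\emptyset$, the corresponding $g$ satisfies $P(w\1_A)\le P(wg)\le\hP g+\Phi\le2u+\Phi$. By Fubini's theorem,
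\[
\|w\|_P^2=\E[P(w\1_A)\mid W]\le2u+\Psi(s+1).
\]
Solving this quadratic inequality in $\|w\|_P$ and using $1/N\le u$ proves \eqref{eq:w}.

\emph{Step 2: moments.} Let $q=\lceil Nu\rceil\le2Nu$. Draw $Y_1,\dots,Y_q$ i.i.d.\ from $P$, independently of the blocks. Set $\pi_0=1$ and
\[
\pi_j=\Pr(Y_1,\dots,Y_j\in A\mid Y_1,\dots,Y_j).
\]
This sequence is nonincreasing. Fix $Y_1,\dots,Y_{j-1}$ with $\pi_{j-1}\ge e^{-s}$, and take $W=\{Y_1,\dots,Y_{j-1}\in A\}$. Then $\pi_j=\pi_{j-1}w(Y_j)$, so \eqref{eq:w} yields
\[
\E\big[\pi_j^2\1\{\pi_j\ge e^{-s}\}\big]\le C_0(u+s/N)\,\E\big[\pi_{j-1}^2\1\{\pi_{j-1}\ge e^{-s}\}\big].
\]
We iterate this bound and use the identity $\pi_q=\int_0^\infty e^{-s}\1\{\pi_q\ge e^{-s}\}\,ds$. By independence of the three copies,
\[
\E\big[P(A_1\cap A_2\cap A_3)^q\big]=\E\pi_q^3\le C_0^q\int_0^\infty e^{-s}(u+s/N)^q\,ds\le C_0^q(u+q/N)^q\le(3C_0u)^q.
\]
The second inequality uses Minkowski's inequality and $(q!)^{1/q}\le q$. Markov's inequality completes the proof, with $c_1=30eC_0$.
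\end{proof}

\begin{lemma}\label{lem:cal}
Fix a function $M\ge0$ and $v>0$, and let $Q(v)=\min\{\tau\ge0:P(M>\tau)\le v\}$. With probability at least $1-2e^{-mv/3}$, we have $Q(4v)\le\tau(M,v)\le Q(v)$.
\end{lemma}
\begin{proof}
The upper bound holds when $\hP_6(M>Q(v))\le2v$. The lower bound is trivial if $Q(4v)=0$. Otherwise $P(M\ge Q(4v))\ge4v$, and the lower bound holds when $\hP_6(M\ge Q(4v))>2v$. Apply (F3) to both events.
\end{proof}

We now prove the theorem. For each level $i$, let $\gamma_i$ be the least $\gamma\in\Gamma$ such that
\[
\max\{P(e_f>\gamma),\ \rho_k(\gamma)^2\}\le u_i\quad\text{for some }k\text{ and }f\in\F_k,
\]
with $\gamma_i=\infty$ if there is none. These numbers are deterministic.

\emph{Fitting.} Suppose $\gamma_i<\infty$. Call a block $a\le5$ \emph{good} if it finds a solution of \eqref{eq:fit} with $\gamma\le\gamma_i$. Applying (F3) to one model that attains $\gamma_i$ shows that each block is good with probability at least $1-e^{-mu_i/3}$.

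Let $\G$ be the union of the classes $\G_{k,\gamma_i}$ over all $k$ with $\rho_k(\gamma_i)^2\le u_i$. The union is nested, so its Rademacher complexity on any $N$ points is at most $\sqrt{u_i}$. Let $A_a=\{e_{f_{i,a}}>2\gamma_i\}$ if block $a$ is good, and $A_a=\emptyset$ otherwise. For a good block, the function $g=\phi_{\gamma_i}\circ e_{f_{i,a}}$ belongs to $\G$, because each $\rho_k$ is nonincreasing. It also satisfies $\1_{A_a}\le g$ and $\hP_ag\le2u_i$. Hence Lemma~\ref{lem:overlap} applies to each of the ten triples of blocks. The median exceeds $2\gamma_i$ only if three of the five errors do. Therefore
\begin{equation}\label{eq:med}
P(M_i>2\gamma_i)\le c_1u_i,
\end{equation}
except with probability $5e^{-mu_i/3}+10e^{-Nu_i}$.

\emph{Calibration.} Condition on the first five blocks, and apply Lemma~\ref{lem:cal} to $\|y\|$ and to every $M_i$. Together with \eqref{eq:med}, this shows that the radius of $V_{-1}$ is at most $B_\delta$ and that, at all levels,
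\begin{equation}\label{eq:good}
P(y\notin V_{-1})\le4u_0,\qquad P(y\notin V_i(x))\le4c_1u_i,\qquad\tau_i\le2\gamma_i.
\end{equation}
Since $mu_i/3\ge5\cdot2^i\lambda$, the total failure probability is at most $19\sum_{i\ge0}e^{-5\cdot2^i\lambda}\le38e^{-5\lambda}\le\delta/2$.

\emph{Intersection.} By construction $p(x)\in V_{-1}$, so $\|p(x)\|\le B_\delta$. Each point of $V_i(x)$ is within $\tau_i$ of at least three of the five points $f_{i,a}(x)$. Any two such triples share an index, so $V_i(x)$ has diameter at most $2\tau_i$. If $y\in V_{-1}\cap V_0(x)\cap\dots\cap V_i(x)$, this intersection is nonempty and therefore contains $p(x)$. In that case $e_p\le2\tau_i\le4\gamma_i$. By \eqref{eq:good},
\[
P(e_p>4\gamma_i)\le4u_0+4c_1(u_0+\dots+u_i)\le12c_1u_i.
\]

Now take any $\gamma\ge\gamma_{\min}$, $k$ and $f\in\F_k$, and let $v=\max\{P(e_f>\gamma),\rho_k(\gamma)^2,u_0\}$. If $v\le1/2$, some level has $v\le u_i<2v$. Rounding $\gamma$ up to the grid shows that $\gamma_i\le5\gamma/4$. Thus $P(e_p>5\gamma)\le24c_1v$, and this is trivially true when $v>1/2$. Taking the infimum over $k$ and $f$ proves \eqref{eq:tail}.

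Finally, $P\omega(e_p)=\int_0^\infty P(e_p>s)\,d\omega(s)$. We bound the integrand by $1$ for $s\le5\gamma_{\min}$, and by \eqref{eq:tail} for $5\gamma_{\min}<s\le2B_\delta$. For $s>2B_\delta$, the inequality $e_p>s$ implies $\|y\|>s-B_\delta>s/2$. Integrating these bounds gives \eqref{eq:omega}.\qed

\subsubsection*{3) Proof of Theorem~\ref{th:main}}
We first show that selection among nested classes needs no term depending on their number.

\begin{lemma}\label{lem:nested}
Let $\G_1\subset\G_2\subset\cdots$ take values in $[-r,r]$. On an i.i.d.\ sample of size $M$, let $\widehat\E$ denote the empirical average and $\widehat R_k$ the empirical Rademacher complexity of $\G_k$. Let $\delta'\in(0,1)$ and $\epsilon=Cr\sqrt{\log(e/\delta')/M}$. With probability at least $1-\delta'$, for all $k$:
\begin{enumerate}[label=\roman*)]
\item $\E g\le\widehat\E g+\frac52\widehat R_k+\epsilon$ for all $g\in\G_k$.
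\item There are $k'$ and $g'\in\G_{k'}$ with $\widehat\E g'+\frac52\widehat R_{k'}\le\inf_{g\in\G_k}\E g+3\widehat R_k+\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $h=r/\sqrt M$. For each integer $l\ge0$, group the indices $k$ with $lh\le\E\widehat R_k<(l+1)h$. For a nonempty group, let $\G^-$ be its first class and $\G^+$ the union of its classes. By monotone convergence, $\E\Rad(\G^+)\le(l+1)h$. Fix $g'\in\G^+$ with $\E g'\le\inf_{\G^+}\E g+h$, and an index $k'$ in the group with $g'\in\G_{k'}$.

Let $\zeta_l=h\sqrt{2(l+\log(8/\delta'))}$. By (F4), the four inequalities
\begin{gather*}
\sup_{g\in\G^+}(\E g-\widehat\E g)\le2(l+1)h+\zeta_l,\qquad\widehat\E g'\le\E g'+\zeta_l,\\
\Rad(\G^-)\ge lh-\zeta_l,\qquad\Rad(\G^+)\le(l+1)h+\zeta_l
\end{gather*}
hold for all groups, except with probability $\sum_l4e^{-l}\delta'/8\le\delta'$. Every $k$ in group $l$ has $\Rad(\G^-)\le\widehat R_k\le\Rad(\G^+)$. Hence
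\begin{align*}
\sup_{g\in\G_k}(\E g-\widehat\E g)-\tfrac52\widehat R_k&\le2h-\tfrac12lh+\tfrac72\zeta_l,\\
\widehat\E g'+\tfrac52\widehat R_{k'}-\inf_{g\in\G_k}\E g-3\widehat R_k&\le\tfrac72h-\tfrac12lh+\tfrac{13}2\zeta_l.
\end{align*}
Since $\frac{13}2\sqrt{2l}-\frac l2$ is bounded above, both right sides are at most $\epsilon$.
\end{proof}

\emph{Selection.} Condition on the six blocks. The radius of $V_{-1}$ is at most $B$, so $p$ is a fixed map into the ball of radius $B$. The point $f^b(x)$ lies on the segment from $p(x)$ to $\bar f(x)$, at distance at most $2b$ from $p(x)$. Thus the time-averaged loss of $f^b$ minus that of $p$ lies in $[-2Lb,2Lb]$. For fixed $b$, these differences form classes that are nested in $k$, with empirical Rademacher complexities $\widehat R_{k,b}$.

For $b=2^{1-\nu}B$, $\nu=0,1,\dots$, apply Lemma~\ref{lem:nested} on $S'$ with $\delta'=\delta/(4(\nu+1)^2)$. These probabilities sum to less than $\delta/2$, and the lemma's $\epsilon$ is at most $\epsilon_b$ when $c_2$ is large enough. For $b=0$ both conclusions hold trivially with $\epsilon=0$. We use part i) for the selected predictor, then its near-optimality in \eqref{eq:obj}, and then part ii). The terms involving $p$ cancel, and we obtain
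\begin{equation}\label{eq:sel}
\er_\D[\fms]\le\er_\D[f^b]+3\widehat R_{k,b}+2\epsilon_b+LB/N\qquad\text{for all }b,\ k,\ f\in\F_k.
\end{equation}

\emph{Penalty.} The map $\Lambda_b$ is radial, and its profile $s\mapsto\min\{s,(4b-s)_+\}$ is $1$-Lipschitz and lies in $[0,s]$. By the law of cosines, $\Lambda_b$ is $1$-Lipschitz. Also $\Lambda_b(v)=\Lambda_b([v]_{4b})$, since both sides vanish when a coordinate is truncated. The loss of $f^b$ at a transition is therefore an $L$-Lipschitz function of $[\bar f(x)-p(x)]_{4b}$. We move the time average outside the supremum, apply (F1) at each time, and enlarge the sample from $S'$ to $S$. This gives
\begin{equation}\label{eq:pen}
\widehat R_{k,b}\le\frac{N}{|S'|}\cdot\frac{r_{k,b}(S)}2\le\frac23\,r_{k,b}(S).
\end{equation}

\emph{Approximation.} Let $v=\bar f(x)-p(x)$, and note that $\|\Lambda_b(v)-v\|\le2(\|v\|-2b)_+$. If $e_{\bar f}\le b$, then $\|v\|\le b+e_p$, so
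\[
\ell(f^b(x)-y)\le\ell(\bar f(x)-y)+2L(e_p-b)_+.
\]
If $e_{\bar f}>b$, we use instead $\ell(f^b(x)-y)\le L(2b+e_p)\le3Lb+L(e_p-b)_+$. Since $e_p\le2B$ and $\gamma_{\min}=B/N$, on the event of Theorem~\ref{th:tail} we have
\begin{equation}\label{eq:app}
\er_\D[f^b]-\er^b_\D[\bar f]\le2L\int_b^{2B}P(e_p>s)\,ds\le\frac{10LB}N+CL\int_{b/5}^{2B/5}U(\gamma)\,d\gamma.
\end{equation}

Combining \eqref{eq:sel}--\eqref{eq:app} gives \eqref{eq:main} with an extra term $11LB/N$. For $b=2B$ this term is at most $C\epsilon_b$. For $b\le B$ it is absorbed by the integral, because $U\ge1/N$. The two events used hold together with probability at least $1-\delta$.

For $b=2B$ we have $\er_\D^b[\bar f]=\er_\D[\bar f]$ and the integral vanishes, which gives \eqref{eq:end1}. For $b=0$ the first three terms of \eqref{eq:main} vanish, which gives \eqref{eq:end2}.\qed

\subsubsection*{4) Proof of Corollary~\ref{cor:rate}}
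For $0<\gamma\le B$, let $d(\gamma)$ be the number of integers $0\le d<N$ with $a(d)\ge\gamma$. If $d(\gamma)<N$, then $a(d(\gamma))<\gamma$, because $a(\cdot)$ is nonincreasing. In that case there are $k$ and $f\in\F_k$ with $P(e_f>\gamma)=0$ and $N\rho_k(\gamma)^2\le d(\gamma)$. If $d(\gamma)=N$, we use $U\le1$. In both cases,
\[
U(\gamma)\le\frac\lambda N+\frac1N\sum_{d=0}^{N-1}\1\{\gamma\le a(d)\}.
\]
Inserting this in \eqref{eq:end2} gives the first bound. For the second, \eqref{eq:tail} and $e_p\le2B$ give $Pe_p^\beta\le(5B/N)^\beta+C\int_0^{2B}U(s/5)\,d(s^\beta)$, and we insert the same estimate.\qed

\subsubsection*{5) Proof of Theorem~\ref{th:rkhs}}
Fix a subspace $\mathbb V$ of dimension at most $d$, and put $\eta=\mathcal B_k\sup_{x\in\X}\mathrm{dist}(\kappa_k(x,\cdot),\mathbb V)$. Decompose $f_j=f'+f''$ with $f'\in\mathbb V$ and $f''\perp\mathbb V$. By the reproducing property and the Cauchy--Schwarz inequality, $|f''|\le\eta$ on $\X$, and the functions $f''$ have Rademacher complexity at most $\eta/\sqrt N$. Moreover,
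\[
[f_j(x)-y_j]_{2\gamma}=\big[[f'(x)-y_j]_{2\gamma+\eta}+f''(x)\big]_{2\gamma}.
\]
By (F1) and (F2), each Rademacher complexity on the right side of \eqref{eq:trunc} is at most $C(2\gamma+\eta)\sqrt{d/N}+\eta/\sqrt N$. Taking the infimum over $\mathbb V$ and $d$ proves the first claim.

For the Gaussian kernel, expand
\[
\kappa_k(x,x')=e^{-\theta\|x\|^2-\theta\|x'\|^2}\sum_{l\ge0}\frac{(2\theta x^\top x')^l}{l!}.
\]
The terms $l\le R$ correspond to a subspace of dimension at most $(R+1)^n$. The squared distance of $\kappa_k(x,\cdot)$ from it is the probability that a Poisson variable of mean $2\theta\|x\|^2$ exceeds $R$. For $R\ge4e\theta B^2$, this is at most $(2e\theta B^2/R)^R\le2^{-R}$. Taking $f=f_*$ and $\gamma=\mathcal B_k2^{-R/2}$ shows that $a(d)\le\mathcal B_k2^{-R/2}$ whenever $d\ge Cn^2(R+1)^n$. Hence $\sum_da(d)$ is bounded by a finite $A$ that depends only on $n,\theta,\mathcal B_k,B$. Corollary~\ref{cor:rate} completes the proof.\qed

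\subsubsection*{6) Proof of Theorem~\ref{th:nn}}
ReLU networks with $W$ parameters and depth $D$ have pseudo-dimension at most $CDW\log W$ \cite{BHLM}. The first claim thus follows from Proposition~\ref{pr:rho}. Under the further assumptions, for every large $d$ there is a class with $N\rho_k^2\le d$ and $W_k=\Omega(d/\log d)$. Therefore $a(d)=O((\log d/d)^\alpha)$, and we apply Corollary~\ref{cor:rate}.\qed

\subsubsection*{7) Proof of Theorem~\ref{th:lower}}
Choose distinct points $s_0,\dots,s_{N-1}\in[0,B/2]$, and let the initial state be uniform on the points $(s_d,0)$. For $g:\R\to\R$, define $f_g(s,v)=(s,g(s)-v)$. Let $\F_d$ consist of the maps $f_g$ with $g$ supported on $\{s_0,\dots,s_{d-1}\}$. The systems are the maps $f_g\in\F_N$ with $g(s_d)=\pm a_d$ for all $d$. Their trajectories alternate between $(s_d,0)$ and $(s_d,g(s_d))$, so Assumption~\ref{as:B} holds. Each component class of $\F_d$ is an affine space of dimension at most $d$. Setting $g$ to zero at $s_d,\dots,s_{N-1}$ changes $f_g$ by at most $a_d$. This proves i).

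Draw the signs independently and uniformly. With probability $(1-1/N)^N\ge1/4$, no trajectory starts at $(s_d,0)$, and the data are then independent of the sign of $g(s_d)$. The two possible successors of $(s_d,0)$ are $2a_d$ apart. Hence the event $E_d$ that the learner's error at $(s_d,0)$ is at least $a_d$ has probability at least $1/8$. This state has mass at least $1/(2N)$ under $P$, so
\[
Pe_{\widehat f}^\beta\ge Y:=\frac1{2N}\sum_{d<N}a_d^\beta\1_{E_d}.
\]
Let $\mu=\frac1{2N}\sum_{d<N}a_d^\beta$. Then $Y\le\mu$ and $\E Y\ge\mu/8$, which imply $\Pr(Y\ge\mu/16)\ge1/16$. The same inequality holds for at least one fixed choice of signs, proving ii).\qed

\subsubsection*{8) Proof of Proposition~\ref{pr:sep}}
The class $\F_k$ has pseudo-dimension $2^k$ and approximates $f_*$ on $[0,1)$ within $2^{-k}$. With the second choice in Proposition~\ref{pr:rho}, we get $a(d)\le C/(d+1)$ for $d<N$. Corollary~\ref{cor:rate} gives the upper bound.

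For the lower bounds, the uniform part of $\D$ has mass at least $3/4$, so
\begin{equation}\label{eq:bias}
\er_\D[f]\ge\tfrac3{16}\,2^{-k}\qquad\text{for all }f\in\F_k.
\end{equation}

i) Let $N_I$ count the initial states in the dyadic interval $I$ of length $2^{-k}$. Trajectories are constant, so Khintchine's inequality and the Cauchy--Schwarz inequality give
\[
\frac1N\sum_I\sqrt{N_I}\le r_k(S)\le\frac{\sqrt2}N\sum_I\sqrt{N_I}\le\sqrt{2^{k+1}/N}.
\]
Choose $k_1$ with $N^{1/3}\le2^{k_1}<2N^{1/3}$. The minimum of the SRM objective over $\F_{k_1}$ is at most $3N^{-1/3}$. Let $k_2=k_1+6$. Each of the $2^{k_2-1}$ intervals of length $2^{-k_2}$ in $[0,1/2)$ has expected count at least $\frac32N2^{-k_2}$. By Chernoff's bound, with probability tending to $1$ all these counts are at least $N2^{-k_2}$. Then, for all $k\ge k_2$,
\[
r_k(S)\ge r_{k_2}(S)\ge\tfrac12\sqrt{2^{k_2}/N}\ge4N^{-1/3}.
\]
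SRM therefore selects a class with $k<k_2$, and \eqref{eq:bias} gives the claim.

ii) If $2^k\le\sqrt N$, use \eqref{eq:bias}. Otherwise each atom of $\D$ is alone in its interval, so each unobserved atom contributes at least $1/(2N)$ to the risk. The number of unobserved atoms has mean at least $\sqrt N/8$. Its variance is at most its mean, since the corresponding indicators are negatively correlated. By Chebyshev's inequality, it is at least $\sqrt N/16$ with probability tending to $1$. On this event the risk is at least $1/(32\sqrt N)$ for all such $k$.\qed

\end{document}
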